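# Counting and sampling decomposable graphs under exchangeable clique-separator laws in nearly quadratic arithmetic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many priors over decomposable graphs are products of clique and separator potentials that depend only on the sizes of these sets. We show that the normalizing constant of any such law on $p$ nodes can be computed exactly in $p^2(\log p)^{O(1)}$ arithmetic operations, with no bound on the clique size. The same number of operations produces an exact sample, by expanding a junction tree one node at a time in an order chosen by the algorithm. For the uniform law, the best earlier bound known to us for both tasks is $O(p^7)$. The results rest on a short system of equations for generating functions, which in the uniform case we solve in terms of recursively defined polynomials in $e^{-x}$. We also show that the transition probabilities of an exact uniform expansion of the graph in a fixed node order are #P-hard to evaluate.

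## 1. Introduction

In a decomposable graphical model the likelihood is a product of terms attached to the cliques and separators of the graph. It is natural to give the graph a prior of the same form, since the form then carries over to the posterior. Such laws were characterized through Markov properties by Byrne and Dawid [2015] and Green and Thomas [2018]. The uniform law, the laws that penalize edges or clique sizes, and the priors of Bornn and Caron [2011] all belong to this family.

These laws are usually explored by Markov chains [Giudici and Green, 1999, Green and Thomas, 2013], which do not require the normalizing constant. The constant is needed, however, as soon as the parameters of the prior are to be learned, and Elmasri [2022] describes methods that require it as impractical. Armstrong et al. [2009] estimate such constants by simulation. Olsson et al. [2018] introduced the Christmas tree algorithm (CTA), which grows a junction tree node by node, and used it within sequential Monte Carlo to estimate the number of decomposable graphs on up to 15 nodes. We ask whether a sequential construction can be made both exact and fast.

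Exact enumeration goes back to Wormald [1985], whose method takes exponential time. Castellví et al. [2023] developed it into asymptotic formulas for a fixed maximal clique size. Hébert-Johnson et al. [2023] gave the first polynomial algorithms. They count and uniformly sample decomposable graphs, with an optional bound on the clique size, in $O(p^7)$ arithmetic operations, and their count takes $O(p^9\log p)$ time in the RAM model. Exponential-time dynamic programs for data-dependent potentials are given by Kangas et al. [2015].

We reduce the exponent from 7 to 2, up to logarithmic factors, and we do so for all potentials that depend only on set sizes. The number of arithmetic operations is thus essentially the number of entries of an adjacency matrix. The numbers involved are long, and for the plain count the cost is $p^4(\log p)^{O(1)}$ bit operations.

Like Hébert-Johnson et al. [2023], we split a graph into the components that hang from a complete set. The difficulty is that a component can be entered through many different complete sets, which leads to overcounting. Their solution is a canonical elimination sequence, recorded in tables with up to five indices. We instead count all entrances with alternating signs, and tables with two indices suffice. The device is related to the classical way of counting trees as node-rooted minus edge-rooted trees [Otter, 1948]. For sampling we derive a second recursion, free of signs, and apply the recursive method of Flajolet et al. [1994].

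Section 2 fixes the notation. Section 3 presents the expansion algorithm, and Section 4 the generating functions and the complexity bounds. Section 5 gives consequences for priors and for certain posteriors. The proofs are collected in Appendix A, and Appendix B recalls an algorithm for multiplying power series.

## 2. Preliminaries

**Graph theory and notation.** Graphs are finite, simple and labelled, and $V=\{1,\dots,p\}$. We write $G[A]$ for the subgraph induced by $A$, and $G-A$ for the graph with $A$ removed. The nodes outside $D$ that have a neighbor in $D$ form the set $\operatorname{neig}(D)$. A set is *complete* if its nodes are pairwise adjacent, and a *clique* is a maximal complete set. A node is *simplicial* if its neighbors form a complete set.

A graph is *decomposable* if it has no induced cycle of length at least four. The decomposable graphs on $V$ form the set $\mathcal G_p$. A *junction tree* is a tree on the cliques of a graph in which the cliques containing any given node form a subtree. Its *separators* are the intersections of adjacent cliques, counted with multiplicity and including empty ones.

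**Theorem 1** (see Blair and Peyton [1993], Lauritzen [1996]). *A nonempty graph is decomposable if and only if it has a junction tree. In that case it has a simplicial node, and all its junction trees have the same multiset of separators.*

**Definition 1** (Clique-separator law). Let $\phi$ and $\sigma$ be nonnegative functions on sets of nodes. The *weight* of a decomposable graph is

$$w(G)=\prod_{C\text{ clique}}\phi(C)\prod_{S\text{ separator}}\sigma(S).$$

The graph without nodes has weight $\phi(\emptyset)=1$. Put $Z_p=\sum_{G\in\mathcal G_p}w(G)$. If $Z_p>0$, then $\pi=w/Z_p$ is a *clique-separator law*. The law and its potentials are *exchangeable* if $\phi(C)=\phi_{|C|}$ and $\sigma(S)=\sigma_{|S|}$.

The uniform law has $\phi=\sigma=1$. Zero potentials are allowed, so that for instance $\sigma_0=0$ restricts the law to connected graphs.

The coefficient of $x^m$ in a formal power series $a$ is written $a[m]$, and $0^0=1$. The notation $\tilde O$ hides factors polynomial in $\log p$. An *operation* is an exact arithmetic operation, a comparison or a draw of a uniform random variable. Bit operations are named explicitly.

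## 3. Junction tree expansion

### 3.1. Expansion in a fixed order

The CTA adds the nodes in the order $1,2,\dots,p$ and never alters the edges among earlier nodes. Suppose that a scheme of this kind ends in a uniform graph. Given that it has reached $G\in\mathcal G_{p-1}$, it must then choose each extension with probability $1/\operatorname{ext}(G)$, where $\operatorname{ext}(G)$ is the number of graphs in $\mathcal G_p$ that induce $G$.

**Theorem 2.** *Computing $\operatorname{ext}(G)$ for a decomposable graph $G$ is #P-hard.*

This makes precise a difficulty that Olsson et al. [2018] noted for expansions defined directly on graphs. We avoid it by letting the algorithm choose the order of the nodes.

### 3.2. Branches and whorls

**Definition 2** (Branch). Let $S$ and $D\neq\emptyset$ be disjoint sets. A *branch* with *base* $S$ and *body* $D$ is a decomposable graph on $S\cup D$ in which $S$ is complete, $D$ is connected and $\operatorname{neig}(D)=S$. The total weight of these branches is denoted by $c(S,D)$.

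**Lemma 1.** *In a branch $G$ with base $S$ and body $D$, let $W$ be the set of nodes of $D$ that are adjacent to every node of $S$.*

I) *The set $W$ is nonempty and connected.*

II) *For every component $D'$ of $G[D\setminus W]$, the set $\operatorname{neig}(D')$ is complete, meets $W$ and does not contain $S$.*

**Lemma 2.** *Let $K$ be a complete set of a graph $G$, and let $D_1,\dots,D_r$ be the components of $G-K$. Put $S_t=\operatorname{neig}(D_t)$ and $G_t=G[S_t\cup D_t]$. Then $G$ is decomposable if and only if every $G_t$ is. In that case each $G_t$ is a branch, and*

$$w(G)=\begin{cases}\phi(K)\prod_{t=1}^r\sigma(S_t)w(G_t),&\text{if no }S_t\text{ equals }K,\\[2pt] w(G_1)\prod_{t=2}^r\sigma(S_t)w(G_t),&\text{if }S_1=K.\end{cases}\tag{1}$$

**Definition 3** (Whorl). Let $S\subsetneq K$, and let $U$ be disjoint from $K$. A set $A\subseteq K$ is *admissible* if $A\not\subseteq S$. We also allow the symbol $S=*$, for which every $A\subseteq K$ is admissible. A *whorl* of type $(S,K,U)$ is a decomposable graph $G$ on $K\cup U$ in which $K$ is complete and every component of $G-K$ has an admissible set of neighbors.

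Let $f^0(S,K,U)$ be the total weight of these whorls. Let $f^1(S,K,U)$ be the sum, over the same graphs, of the *product weight* $\prod_{t=1}^r\sigma(S_t)w(G_t)$. In particular,

$$f^0(S,K,\emptyset)=\phi(K),\qquad f^1(S,K,\emptyset)=1,\qquad Z_p=f^0(*,\emptyset,V).$$

**Lemma 3.** *For any $v\in D$,*

$$c(S,D)=f^0(S,S\cup\{v\},D\setminus\{v\})+\sum_{A,B,D'}f^0\big(S,S\cup B,D\setminus(B\cup D')\big)\,\sigma(A\cup B)\,c(A\cup B,D'),\tag{2}$$

*where the sum is over $A\subsetneq S$ and disjoint $B,D'\subseteq D$ with $B\ne\emptyset$ and $v\in D'$. For any $u\in U$ and $\delta\in\{0,1\}$,*

$$f^\delta(S,K,U)=\sum_{A\text{ admissible}}\ \sum_{u\in D\subseteq U}\begin{cases}c(K,D)\,f^1(S,K,U\setminus D),&\text{if }\delta=0,\ A=K,\\ \sigma(A)\,c(A,D)\,f^\delta(S,K,U\setminus D),&\text{otherwise.}\end{cases}\tag{3}$$

Equation (2) takes one step from the base toward the node $v$. Either $v$ is adjacent to the whole base, or it lies behind a uniquely determined complete set $A\cup B$.

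**Example 1.** Take unit potentials, $S=\{1\}$, $D=\{2,3,4\}$ and $v=2$. The first term of (2) is 14. The terms with $(|B|,|D'|)$ equal to $(1,1)$, $(1,2)$ and $(2,1)$ contribute 4, 6 and 1, so $c(S,D)=25$. Directly, there are 4 connected graphs on $D$ and 7 nonempty neighbor sets for node 1, and 3 of these 28 graphs are four-cycles.

### 3.3. The expansion algorithm

The algorithm changes its junction tree by one kind of move. To *insert* a new node $y$ at a complete set $R$, take a clique $C\supseteq R$. If $C=R$, replace it by $R\cup\{y\}$. Otherwise attach $R\cup\{y\}$ to $C$ as a leaf. The first node inserted forms a tree by itself. This corresponds to a CTA expansion whose subtree has at most one clique.

Algorithms 1 and 2 call each other. Drawing a term of a sum means choosing it with probability proportional to its value.

> **Algorithm 1:** Whorl$(S,K,U)$.
>
> 1. Set $\delta=0$.
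> 2. If $U=\emptyset$, return.
> 3. Draw a term $(A,D)$ of (3), with $u=\min U$.
> 4. Run Branch$(A,D)$.
> 5. Replace $U$ by $U\setminus D$. If $A=K$, set $\delta=1$. Go to line 2.

> **Algorithm 2:** Branch$(S,D)$.
>
> 1. Draw a term of (2), with $v=\min D$. If it is the first term, set $B=\{v\}$ and $D'=\emptyset$. Otherwise it specifies $(A,B,D')$.
> 2. Insert the nodes of $B$ one at a time, each at the union of $S$ and the earlier nodes of $B$.
> 3. Run Whorl$(S,S\cup B,D\setminus(B\cup D'))$.
> 4. If $D'\neq\emptyset$, run Branch$(A\cup B,D')$.

**Theorem 3.** *For any clique-separator law $\pi$, the call* Whorl$(*,\emptyset,V)$ *generates junction trees $T_1,\dots,T_p$ such that*

I) *the graph of $T_m$ has $m$ nodes and, for $m<p$, is an induced subgraph of the graph of $T_{m+1}$;*

II) *the graph of $T_p$ has law $\pi$.*

Theorem 3 says nothing about cost, since the sums (2) and (3) have exponentially many terms. The next section shows how to draw from them quickly for exchangeable laws.

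## 4. Counting weighted decomposable graphs

In this section the potentials are exchangeable. With $j=|S|$, $n=|K|$ and $m=|D|=|U|$, define

$$c_j(x)=\sum_{m\ge1}c(S,D)\frac{x^m}{m!},\qquad f_n(x)=\sum_{m\ge0}f^0(*,K,U)\frac{x^m}{m!},\qquad \ell_n=\sum_{j=0}^n\binom nj\sigma_jc_j .$$

Thus $f_n$ counts the graphs in which $n$ given nodes form a complete set, and $Z_m=m!\,f_0[m]$.

**Theorem 4.** *For all $n,j\ge0$,*

$$f_n=e^{\ell_n-\sigma_nc_n}\Big(\phi_n+\sum_{t\ge1}\frac{\sigma_n^{t-1}c_n^t}{t!}\Big),\tag{4}$$

$$c_j\,e^{\ell_j}=\sum_{i\ge1}(-1)^{i-1}\frac{x^i}{i!}\,f_{j+i}.\tag{5}$$

*These equations have only one solution with all $c_j(0)=0$. Moreover, the exponential generating functions of $f^0(S,K,\cdot)$ and $f^1(S,K,\cdot)$ are*

$$F^0_{j,n}=f_n\,e^{-\ell_j},\qquad F^1_{j,n}=e^{\ell_n-\ell_j},\tag{6}$$

*where $\ell_j$ is read as $0$ if $S=*$.*

Every sum in (4) and (5) can be evaluated through convolutions along the rows, columns or diagonals of a table of coefficients. This gives our two main results.

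**Theorem 5.** *Let the potentials be exchangeable, and let $1\le k\le p$ be such that $\phi_n=0$ for $k<n\le p$. Then $Z_1,\dots,Z_p$ can be computed in $\tilde O(pk)$ operations. In particular, $\tilde O(p^2)$ operations always suffice. If all potentials are $0$ or $1$, then $\tilde O(p^4)$ bit operations suffice.*

**Theorem 6.** *For every exchangeable clique-separator law, the sampler of Theorem 3 can be run in $\tilde O(p^2)$ operations in the worst case, including all preprocessing.*

For the uniform law, (4) reduces to $f_n=e^{\ell_n}$, and the system becomes triangular after a change of basis. Define polynomials in $q$ by $P_1=1$ and

$$P_b=\sum_{t\ge1}\frac1{t!}\sum_{\substack{b_1\cdots b_t=b\\ b_1,\dots,b_t\ge2}}Q_{b_1-1}\cdots Q_{b_t-1}\quad(b\ge2),\qquad Q_b=(1-q^b)P_b-\sum_{\substack{d\mid b\\ d<b}}Q_dP_{b/d}\quad(b\ge1).\tag{7}$$

They are obtained in the order $P_1,Q_1,P_2,Q_2,\dots$. For example,

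$$P_2=1-q,\qquad P_3=q(1-q)^2,\qquad P_4=q^2(1-q)^2(1-q^2)+\tfrac12(1-q)^2 .$$

**Theorem 7.** *For unit potentials, $f_n=\sum_{b\ge1}b^nP_b(e^{-x})$ and $c_n=\sum_{b\ge1}b^nQ_b(e^{-x})$ as formal power series. In particular,*

$$\sum_{p\ge0}|\mathcal G_p|\frac{x^p}{p!}=\sum_{b\ge1}P_b(e^{-x}).$$

Terms up to $b=2^p$ can contribute to the coefficient of $x^p$, so Theorem 5 remains the method for computation.

## 5. Applications

**The number of decomposable graphs.** Table 1 lists the first coefficients for unit potentials, computed by hand from Theorem 4. The row for $f_0$ contains the known values $|\mathcal G_4|=61$ and $|\mathcal G_5|=822$. One further order gives $|\mathcal G_6|=18154$, in agreement with Wormald [1985].

| | $m=1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|
| $m!\,c_0[m]$ | 1 | 1 | 4 | 35 | 541 |
| $m!\,c_1[m]$ | 1 | 3 | 25 | 395 | 10161 |
| $m!\,c_2[m]$ | 1 | 7 | 109 | 2903 | |
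| $m!\,f_0[m]$ | 1 | 2 | 8 | 61 | 822 |

*Table 1. Numbers of branches and of decomposable graphs.*

Olsson et al. [2018] approximate the law that gives a junction tree of $G$ the probability $1/(|\mathcal G_p|\mu(G))$, where $\mu(G)$ is the number of junction trees of $G$. An exact draw from this law results from running our sampler and then randomizing the junction tree as in Thomas and Green [2009].

**Priors with parameters.** The cliques containing a given edge form a subtree of the junction tree. Hence $\phi_n=\lambda^{\binom n2}$ and $\sigma_n=\lambda^{-\binom n2}$ give $w(G)=\lambda^{|E(G)|}$. Evaluating $Z_p$ at $\binom p2+1$ positive values of $\lambda$ and interpolating gives the number of decomposable graphs with each number of edges, in $\tilde O(p^4)$ operations. These are the constants required by the size-based prior of Armstrong et al. [2009].

With $k=p$, the algorithm of Theorem 5 is a straight-line program in the potentials. All partial derivatives of such a program can be computed at a constant multiple of its cost [Baur and Strassen, 1983]. The expected number of cliques of size $n$ is $\phi_n\,\partial\log Z_p/\partial\phi_n$, and similarly for separators. All these expectations are therefore available in $\tilde O(p^2)$ operations.

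**Several classes of nodes.** Exchangeability can be weakened at the price of a larger exponent.

**Theorem 8.** *Let $p\ge2$, and let $V$ be partitioned into $r$ classes. Suppose that the potentials of a clique-separator law are given functions of the numbers of nodes that a set has in each class. Then $Z_p$ can be computed, and an exact sample drawn, in $p^{O(r)}$ operations.*

Consider $N$ observations of $p$ variables with $L$ levels each. Take an exchangeable clique-separator prior on the graph, and a hyper-Dirichlet prior with equal pseudo-counts in all cells. The posterior is a clique-separator law [Dawid and Lauritzen, 1993]. Variables with identical data columns are interchangeable, so Theorem 8 applies with $r\le L^N$. For fixed $L$ and $N$, exact posterior sampling over all decomposable graphs thus takes polynomially many operations in $p$. The exponent grows quickly with $N$, so this consequence is of theoretical interest.

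## 6. Summary

For exchangeable clique-separator laws, both the normalizing constant and an exact junction tree sample can be obtained in a nearly quadratic number of arithmetic operations. The sampler adds one node at a time and needs no importance weights, backward kernel or count of junction trees.

Our bounds refer to exact arithmetic. Equation (5) alternates in sign, and we make no claim about its stability in floating point. The fast algorithms have not been implemented. The results also give no efficient sampler for general posteriors, for which the corresponding optimization problem is NP-hard already with cliques of size three [Srebro, 2001].

## Appendix A

*Proof of Theorem 2.* Call a set $R$ convex if it contains every induced path between two of its nodes. This is the monophonic convexity of Farber and Jamison [1986]. A new node joined to $R$ creates an induced cycle of length at least four exactly when some induced path has its ends in $R$ and a nonempty interior outside $R$. Hence $\operatorname{ext}(G)$ is the number of convex sets of $G$.

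Let $H$ be a bipartite graph with sides $X,Y$ and $s\ge1$ nodes. Computing the number $I(H)$ of its independent sets is #P-hard [Provan and Ball, 1983]. Form $G$ from $H$ by adding a set $X'$ of $s+1$ nodes and making $X\cup X'$ complete. All nodes outside the complete set $X$ are simplicial, so $G$ is decomposable.

An interior node of an induced path of $G$ lies in $X$. Its two neighbors on the path are nonadjacent, so one of them is in $Y$ and is an end of the path. Also, $y,z,z'$ is an induced path whenever $y\in Y$, $z\in\operatorname{neig}(\{y\})$ and $z'\in X'$. Consequently, a set $R$ that meets $X'$ is convex if and only if it contains all neighbors of the nodes in $R\cap Y$. Equivalently, $(R\cap Y)\cup(X\setminus R)$ is independent in $H$.

There are thus $(2^{s+1}-1)I(H)$ convex sets that meet $X'$, and at most $2^s<2^{s+1}-1$ others. It follows that $I(H)=\lfloor\operatorname{ext}(G)/(2^{s+1}-1)\rfloor$. ∎

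*Proof of Lemma 1.* In a decomposable graph, a node that lies outside an induced path and is adjacent to both its ends is adjacent to the whole path. Otherwise, two successive neighbors on the path with a gap between them would give an induced cycle of length at least four.

Choose $y\in D$ with as many neighbors in $S$ as possible, and suppose that $s\in S$ is not adjacent to $y$. Take a shortest path from $y$ to $s$ in $G[D\cup\{s\}]$, and let $y'$ precede $s$ on it. Every neighbor of $y$ in $S$ is adjacent to both ends, and hence to $y'$. Since $y'$ is also adjacent to $s$, this contradicts the choice of $y$. So $W\neq\emptyset$.

By the same observation, every induced path in $G[D]$ with both ends in $W$ lies in $W$. As $D$ is connected, so is $W$. This proves I).

The component $D'$ has a neighbor in $W$ because $D$ is connected. If two of its neighbors in $W$ were nonadjacent, a shortest path between them through $D'$ would be an induced path that leaves $W$. All other neighbors of $D'$ lie in $S$, so $\operatorname{neig}(D')$ is complete. Finally, if $S\subseteq\operatorname{neig}(D')$, then $G[S\cup D']$ is a branch. By I), $D'$ would then meet $W$, which is impossible. ∎

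*Proof of Lemma 2.* An induced cycle of length at least four has at most two nodes in $K$, and if it has two they are consecutive. The rest of the cycle is connected and lies in one $D_t$, so the cycle lies in $G_t$. This proves the equivalence, and each $G_t$ is then a branch by definition.

By Lemma 1, $G_t$ has a clique $C_t\supsetneq S_t$. Every clique of $G_t$ therefore meets $D_t$ and is a clique of $G$. The only other possible clique of $G$ is $K$. By Lemma 1 again, $K$ is a clique exactly when no $S_t$ equals $K$.

Take a junction tree of each $G_t$ and join $C_t$ to an additional tree node $K$. The new separators are $C_t\cap K=S_t$, and the tree nodes containing any given node of $G$ form a subtree. If $K$ is a clique, this is a junction tree of $G$, which gives the first case of (1). If $S_1=K$, contract $K$ into $C_1$. The result is a junction tree of $G$ with one separator $K$ fewer and all other separators unchanged. This gives the second case. ∎

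*Proof of Lemma 3.* Let $G$ be a branch with base $S$ and body $D$, and let $W$ be as in Lemma 1. For a nonempty $B\subseteq D$ we first note the following equivalence.

$(\dagger)$ *A graph on $S\cup D$ is a branch in which $B$ is a complete subset of $W$ if and only if it is a whorl of type $(S,S\cup B,D\setminus B)$.*

Indeed, both conditions require a decomposable graph with $S\cup B$ complete, and this already gives $\operatorname{neig}(D)=S$. The set $D$ is then connected exactly when each component of $G[D\setminus B]$ has a neighbor in $B$.

By $(\dagger)$, the branches with $v\in W$ give the first term of (2). Suppose that $v\notin W$, and let $D'$ be its component in $G[D\setminus W]$. By Lemma 1, $\operatorname{neig}(D')=A\cup B$, where $A\subsetneq S$ and $B\subseteq W$ is nonempty and complete. Put $K=S\cup B$. By $(\dagger)$, $G$ is a whorl around $K$, and $D'$ is a component of $G-K$. So $G-D'$ is a whorl of type $(S,K,D\setminus(B\cup D'))$, and $G'=G[A\cup B\cup D']$ is a branch with base $A\cup B\ne K$. In either case of (1),

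$$w(G)=w(G-D')\,\sigma(A\cup B)\,w(G').$$

Conversely, take $(A,B,D')$ as in (2), together with such a whorl and such a branch. Their union is decomposable by Lemma 2, and by $(\dagger)$ it is a branch with $B\subseteq W$. Since $A\neq S$, the connected set $D'$ avoids $W$. Its neighbors in $D$ lie in $W$, so it is the component of $v$ in $G[D\setminus W]$. The correspondence is therefore a bijection, and (2) follows.

For (3), remove from a whorl the component $D$ of $G-K$ that contains $u$. By Lemma 2, this is a bijection onto pairs consisting of a branch with body $D$ and admissible base $A$, and a whorl of type $(S,K,U\setminus D)$. The product weight factorizes by definition, and the weight $w$ factorizes as stated by (1). ∎

*Proof of Theorem 3.* Inserting $y$ at a complete set $R$ creates the clique $R\cup\{y\}$. It destroys no clique except $R$, if $R$ was one. The move therefore yields a junction tree, and it changes no edge between earlier nodes. Every insertion in Algorithm 2 is made at a complete set, and the calls partition the nodes that remain to be inserted. This proves I).

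For II), we claim that Branch generates a branch with probability proportional to its weight. We also claim that Algorithm 1, entered at line 2, generates a whorl with probability proportional to its weight if $\delta=0$, and to its product weight if $\delta=1$. Terms of value zero are never drawn, so every call has positive total weight.

Use induction on $|D|$ and $|U|$, treating branches before whorls of the same size. By the proof of Lemma 3, a graph determines one term of (2) or (3), together with one graph for each factor $c$ or $f^\delta$ of that term. Multiply the probability of the term by the probabilities of these graphs. The factors cancel, which leaves the weight of the graph, or its product weight, divided by the total. Applying the claim to $(*,\emptyset,V)$ gives II). ∎

The next lemma is well known. It says that the complete sets of a connected decomposable graph form a complex of Euler characteristic one.

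**Lemma 4.** *In a nonempty connected decomposable graph, $\sum_B(-1)^{|B|-1}=1$, where $B$ ranges over the nonempty complete sets.*

*Proof.* This is clear for one node. Otherwise let $y$ be simplicial. The sets containing $y$ contribute $\sum_{R\subseteq\operatorname{neig}(\{y\})}(-1)^{|R|}=0$. Removing $y$ leaves a connected decomposable graph, and induction applies. ∎

*Proof of Theorem 4.* By Lemma 2, a decomposable graph with the complete set $K$ is a collection of branches whose bodies partition the other nodes and whose bases are subsets of $K$. By the exponential formula, the branches with a base other than $K$ contribute

$$\exp\Big(\sum_{a<n}\binom na\sigma_ac_a\Big)=e^{\ell_n-\sigma_nc_n}.$$

By (1), the remaining factor is $\phi_n$ if no branch has base $K$, and $\sigma_n^{t-1}c_n^t/t!$ if $t\ge1$ branches do. This proves (4). For the product weight, the same argument gives $e^{\ell_n}$. Forbidding the bases contained in $S\subsetneq K$ removes the factor $e^{\ell_j}$ in both cases, which proves (6).

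Next apply Lemma 4 to the graph $G[W]$ of each branch, as Lemma 1 permits. Multiply by $w(G)$, sum over the branches, and use $(\dagger)$. This gives

$$c(S,D)=\sum_{\emptyset\ne B\subseteq D}(-1)^{|B|-1}f^0(S,S\cup B,D\setminus B).$$

In terms of generating functions, $c_j=\sum_{i\ge1}(-1)^{i-1}x^iF^0_{j,j+i}/i!$, which is (5).

Let $h_j$ denote the right side of (5). It is divisible by $x$, and $c_j=h_je^{-\ell_j}$. Hence $c_j[m]$ is determined by the coefficients of order less than $m$ of $c_0,c_1,\dots$. Uniqueness follows. ∎

*Proof of Theorem 5.* We may set $\phi_n=0$ for all $n>k$, since this does not affect graphs on at most $p$ nodes. Then $f_n=0$ for $n>k$, and only the indices $0,\dots,k$ are needed. We use the relaxed products of Appendix B, which return the coefficient of order $m$ of a product as soon as both factors are known to order $m$.

The constant terms are $c_n[0]=\ell_n[0]=0$ and $f_n[0]=\phi_n$. In round $m=1,\dots,p$ we compute all coefficients of order $m$ in four steps.

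1) *The numbers $h_j[m]$.* Put $d=j+m$ and $t_d=\max(0,d-k)$, and let

$$u_d(z)=\sum_{t=t_d}^{d}f_{d-t}[t]\,z^{t-t_d}.$$

Then $h_j[m]$ is the coefficient of $z^{m-1-t_d}$ in $u_d(z)\cdot(1-e^{-z})/z$, read as zero if the exponent is negative. It involves only $f_{d-t}[t]$ with $t<m$, and these are known. We keep one relaxed product for each $d\le2p$. Over all rounds, each is asked for at most $k$ successive coefficients.

2) *The numbers $c_j[m]$.* These are the coefficients of order $m-1$ of $(h_j/x)\,e^{-\ell_j}$. We keep one relaxed product for each $j$.

3) *The numbers $\ell_n[m]$.* Since

$$\frac{\ell_n[m]}{n!}=\sum_{j\le n}\frac{\sigma_jc_j[m]}{j!}\cdot\frac1{(n-j)!},$$

all of them follow from one product of polynomials of degree $k$.

4) *The numbers $f_n[m]$.* For each of the series $a=-\ell_n$, $a=\ell_n-\sigma_nc_n$ and $a=\sigma_nc_n$, use $m\,e^a[m]=(a'e^a)[m-1]$. The second factor in (4) has derivative $c_n'e^{\sigma_nc_n}$ and is obtained in the same way. One more product gives $f_n[m]$. This requires five relaxed products for each $n$.

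Altogether there are $O(p)$ products of length $O(k)$ and $O(k)$ products of length $O(p)$. The cost is $\tilde O(pk)$.

The computation divides only by integers up to $p$, so for potentials in $\{0,1\}$ it can be run modulo any prime larger than $p$. In that case $0\le Z_m\le2^{p^2}$. By Chebyshev's estimates, the primes between $p$ and a sufficiently large constant times $p^2$ have product greater than $2^{p^2}$. There are $O(p^2)$ of them, and each run takes $\tilde O(p^2)$ bit operations. Fast Chinese remaindering [von zur Gathen and Gerhard, 2013] recovers each $Z_m$ in $\tilde O(p^2)$ further bit operations. ∎

*Proof of Theorem 6.* Run the preceding algorithm with $k=p$, and store its series and the factorials. Any $F^\delta_{j,n}$ can then be computed to order $p$ in $\tilde O(p)$ operations, by (6).

Every call of Branch inserts at least one node. There are therefore at most $p$ such calls, at most $p+1$ calls of Whorl, and at most $p$ draws from (3). Each call is passed a pointer to a clique containing its complete set, except before the first insertion. Cliques only grow, so the pointer stays valid and an insertion costs $O(p)$.

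The terms of (2) and (3) depend only on the sizes of the sets involved. We first draw the sizes and then draw the sets uniformly, which takes $O(p)$ operations. For an admissible set $A$ of given size, we first draw $|A\setminus S|\ge1$ with the appropriate binomial weights, unless $S=*$. It remains to draw the sizes.

*Drawing from (3).* Compute $F^0_{j,n}$ and $F^1_{j,n}$ once for the call. Let $m=|U|$, and let $\nu_a=\binom na-\binom ja$ be the number of admissible sets of size $a$, with the second term omitted if $S=*$. After division by $(m-1)!$, the terms with $|A|=a$ and $|D|=d$ sum to

$$\nu_a\,\sigma_a\,d\,c_a[d]\,F^\delta_{j,n}[m-d].$$

The exception is $\delta=0$ and $a=n$, where they sum to $d\,c_n[d]\,F^1_{j,n}[m-d]$. Now

$$\sum_{a<n}\nu_a\sigma_ac_a=\ell_n-\ell_j-\sigma_nc_n,$$

so the total for each $d$ takes $O(1)$ operations. We draw $d$ and then $a$, in $O(p)$ operations.

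*Drawing from (2).* Let $m=|D|$, and again divide by $(m-1)!$. The whole sum is then $m\,c_j[m]$, which is stored, and the first term is $F^0_{j,j+1}[m-1]$. The terms with $|B|=i$, $|D'|=d$ and $|A|=a<j$ sum to

$$\frac1{i!}\,F^0_{j,j+i}[m-i-d]\,\binom ja\,\sigma_{a+i}\,d\,c_{a+i}[d].\tag{8}$$

Taking the $i$th forward difference of the sequence $(\ell_n)$ at $n=j$ gives

$$s_i:=\sum_{a<j}\binom ja\sigma_{a+i}c_{a+i}=\sum_{t=0}^i(-1)^{i-t}\binom it\ell_{j+t}-\sigma_{j+i}c_{j+i}.\tag{9}$$

All indices here are at most $j+m\le p$. For each order $d$, the values $s_1[d],\dots,s_I[d]$ follow from (9) by one product of polynomials of degree $I$. Hence the series $s_i$ and $F^0_{j,j+i}$ for all $i\le I$ cost $\tilde O(Ip)$ operations. So do the totals

$$\frac1{i!}\sum_{d=1}^{m-i}F^0_{j,j+i}[m-i-d]\;d\,s_i[d],\qquad i\le I.$$

Draw one uniform number between $0$ and $m\,c_j[m]$. Locate it among the cumulative sums of the first term and these totals, doubling $I$ (up to $m-1$) until it is found. If the outcome is $i$, the search costs $\tilde O(ip)$, and if it is the first term it costs $\tilde O(p)$. Given $i$, draw $d$ and then $a$ according to (8), in $O(p)$ operations.

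A call of Branch that inserts $i$ nodes thus costs $\tilde O(ip)$, apart from its recursive calls. These numbers $i$ sum to $p$, so the total cost is $\tilde O(p^2)$. ∎

*Proof of Theorem 7.* Substitute $q=e^{-x}$. We first show by induction that the lowest power of $x$ has exponent at least $\log_2b$ in $P_b$, and at least $1+\log_2b$ in $Q_b$. For $P_b$, this follows from $1+\log_2(b_i-1)\ge\log_2b_i$ for $b_i\ge2$. For $Q_b$, it follows from (7) because $x$ divides $1-q^b$. The series $\tilde c_n=\sum_bb^nQ_b$ and $\tilde f_n=\sum_bb^nP_b$ are therefore well defined, and $\tilde c_n(0)=0$.

By the binomial theorem,

$$\tilde\ell_n:=\sum_{j=0}^n\binom nj\tilde c_j=\sum_{b\ge2}b^nQ_{b-1}.$$

Since $b\mapsto b^n$ is completely multiplicative, the first part of (7) gives $e^{\tilde\ell_n}=\tilde f_n$. This is (4). The second part of (7) gives

$$\tilde c_j\tilde f_j=\sum_bb^j\sum_{d\mid b}Q_dP_{b/d}=\sum_bb^j(1-e^{-bx})P_b=\sum_{i\ge1}(-1)^{i-1}\frac{x^i}{i!}\tilde f_{j+i}.$$

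This is (5), and the uniqueness in Theorem 4 completes the proof. ∎

*Proof of Theorem 8.* Call the vector of class counts of a set its *profile*. There are at most $(p+1)^r$ profiles. By their definitions, $c(S,D)$ and $f^\delta(S,K,U)$ depend only on the profiles of their arguments, so there are $p^{O(r)}$ values.

Group the terms of (2) by the profiles of $A$, $B$ and $D'$. Group those of (3) by the profiles of $A\cap S$, $A\setminus S$ and $D$, or of $A$ and $D$ if $S=*$. Each sum has $p^{O(r)}$ groups. Within a group the terms are equal, and their number is a product of binomial coefficients.

Compute the values by increasing $|D|$ and $|U|$, with branches before whorls of the same size. This gives $Z_p$. To draw a term, draw its group and then draw the sets uniformly within the classes. The sampler makes $O(p)$ such draws and is exact by Theorem 3. ∎

## Appendix B

Polynomials of degree $n$ over any ring can be multiplied in $O(n\log n\log\log n)$ ring operations [Cantor and Kaltofen, 1991]. The following method extends this, with one more logarithmic factor, to series whose coefficients arrive one at a time.

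**Algorithm 3** (Relaxed multiplication; see van der Hoeven [2002]). Keep an array of partial sums for the coefficients of $ab$, initially zero. When $a[m]$ and $b[m]$ arrive, do the following.

1. Add to entry $m$ the terms $a[s]b[t]$ with $s+t=m$ and $st=0$, and output this entry.
2. For each power of two $L\ge1$ such that $m+1=(h+1)L$ with an integer $h\ge1$, consider the block $[L,2L)\times[hL,(h+1)L)$. Add $a[s]b[t]$ to entry $s+t$ for all $(s,t)$ in the block, using one polynomial product. If $h\ge2$, do the same for the mirrored block.

The blocks partition the pairs with $s,t\ge1$, and a block handled at time $m$ affects only later entries. Up to time $n$ there are $O(n/L)$ blocks of side $L$. The first $n$ coefficients therefore cost $O(n\log^2n\log\log n)$ operations.
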